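\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Qb}{\overline{Q}}

\title{Optimal Delay-Complexity Tradeoff of Queue-Aware Resource Control for Two-Hop and Multi-Hop Relay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relay network can be stabilized by solving one weighted sum-rate problem, or auction, per frame. We ask how much more is needed to come close to the optimal delay under average power and drop rate constraints. The complexity of a controller is measured by its memory and by its number of auctions per frame. It may be trained, offline or online, for an unlimited time. For networks of size $n$ with i.i.d.\ block fading and time sharing, we show that the worst-case complexity of coming within a factor $\alpha$ of the optimal delay is $n^{\Theta(\log n/\log\alpha)}$, for $2\le\alpha\le n^c$. The lower bound is unconditional and holds for two-hop networks with one source and half-duplex relays. In particular, every controller of polynomial complexity has polynomially large steady-state delay on some two-hop network whose optimal delay is a constant number of frames. The matching upper bound holds for every multi-hop network and meets the constraints exactly. Finally, if the channel has even one frame of memory, the required complexity jumps to $2^{n^{\Omega(1)}}$.
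\end{abstract}

\section{Introduction}

Buffers allow the relays of a wireless network to wait for good channels. This saves power and raises throughput, at the expense of delay. If only throughput and power matter, the control problem is well understood: backpressure and its variants \cite{TE92,Neely06} attach a price to every queue and solve one weighted sum-rate problem per frame. Minimizing delay is a constrained Markov Decision Process (MDP) whose state space is exponential in the number of queues. For two-hop MIMO systems, Wang, Lau and Cui \cite{WLC} replace its value function by a sum of per-node functions, learn these online, and choose each transmission by an auction among the relays. Their optimality statement concerns the heavy traffic limit. Many other works follow the same program \cite{Survey}. The hope behind it is that a controller with modest memory and modest work per frame can, after enough learning, come close to the optimal delay.

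Existing results neither confirm nor refute this hope. The power-delay laws of \cite{BG02,Neely07} describe a fixed network as the delay grows. General methods for convex multistage problems have guarantees that are exponential in the state dimension or in the horizon \cite{LS23}. Recent recursive gradient methods \cite{ZJ25,CCG25} avoid both, but their bounds are exponential in a power of $1/\epsilon$ for an additive error $\epsilon$ per stage. They remain exponential when the margin in the power budget is polynomially small. On the negative side, hardness is known for networks with discrete decisions \cite{PT99}, including a recent result on matching queues \cite{YV26}. Low delay is also known to be hard when the weighted scheduling problem of a single frame is itself hard \cite{STT11}. These results do not cover the case where rate regions are convex and the problem of a single frame can be solved.

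In this paper, we determine the complexity of near delay-optimal control in that case. Our main result is a converse that applies to every controller which reaches the physical layer through auctions. It allows any approximation architecture and any learning rule, and it concerns the steady state, so a longer training period does not help. It says that coming within a factor $\alpha\ge2$ of the optimal delay in two-hop networks of size $n$ requires complexity $n^{\Omega(\log n/\log\alpha)}$. We then show that this order is attained in all multi-hop networks with i.i.d.\ fading. Thus, in the worst case,
\[
\log(\text{complexity})\times\log(\text{delay ratio})=\Theta(\log^2 n).
\]
We also show that the i.i.d.\ assumption, which is usually made for convenience, is essential. One frame of channel memory makes the complexity exponential.

The converse hides a tree of random keys in the rate regions. The idea of concealing a chain of directions in a convex problem goes back to Nemirovski \cite{Nem94}. To handle unlimited training we use the fixing argument developed for random oracles with advice and in communication complexity \cite{Unruh07,GLMWZ16,CDGS18}. The difficulty specific to queues is that the controller can split packets and wait for other channel states. For achievability we use the Efron--Stein decomposition \cite{OD14} to analyze decision rules of low degree. Rules of related kinds were proposed in \cite{BK11,GJN20}.

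\section{System Models}

\subsection{System Architecture and Physical Layer Model}

The network has $N$ queues, $L$ links and $J$ power budgets. A link carries bits from a queue to another queue or to a destination, and bits are divisible. The exogenous state $H(t)$ of frame $t$ consists of the channel state information (CSI) and the arrivals $A(H(t))\in[0,1]^N$. We write $\lambda=\E\|A(H(t))\|_1$. In state $H$, the available pairs of link rates and transmit powers form a set $\mathcal R(H)\subset[0,1]^L\times[0,1]^J$. All maps are assumed measurable.

\begin{Assumption}[Rate-Power Regions]\label{as:region}
Each $\mathcal R(H)$ is nonempty, compact and convex. If $(r,p)\in\mathcal R(H)$ and $0\le r'\le r$, then $(r',p)\in\mathcal R(H)$.
\end{Assumption}

\begin{Assumption}[Block Fading]\label{as:iid}
The states $H(0),H(1),\dots$ are i.i.d.
\end{Assumption}

\begin{Example}[MIMO Relays]
In \cite{WLC}, a transmission mode consists of a receiving relay, a transmitting relay, their numbers of streams and two powers. With a peak power, a peak rate and time sharing within a frame, these modes generate regions that satisfy Assumption \ref{as:region}.
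\end{Example}

\subsection{Queue Dynamics}

Let $B^-r$ and $B^+r$ be the vectors of total flow out of and into the queues. After seeing $H(t)$, a causal and possibly randomized policy chooses $(r(t),p(t))\in\mathcal R(H(t))$ and drops $d(t)\ge0$, subject to $B^-r(t)+d(t)\le Q(t)$. The queue state information (QSI) starts from $Q(0)=0$ and evolves as
\[
Q(t+1)=Q(t)-d(t)-B^-r(t)+B^+r(t)+A(H(t)).
\]
The resources used in frame $t$ are $u(t)=(p(t),\|d(t)\|_1)$.

\subsection{Auction-Based Controllers}

\begin{Definition}[Auction]
An auction on a state $H$ with rational prices $(\omega,\gamma)$ returns a maximizer of $\omega\cdot r-\gamma\cdot p$ over $\mathcal R(H)$. The rule for breaking ties is considered part of the regions.
\end{Definition}

\begin{Definition}[Controller of Complexity $S$]\label{def:ctrl}
A controller is a fixed randomized rule that may depend on everything about the network except the regions. Between frames it keeps a memory of at most $S$ bits and $S$ values of $H$. In frame $t$ it
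\begin{itemize}
\item reads its memory and $H(t)$;
\item holds at most $S$ auctions, adaptively, on states of its choice and with price vectors of at most $S$ bits;
\item schedules a pair $(r,p)\in\mathcal R(H(t))$ and rewrites its memory.
\end{itemize}
Its other computation is unrestricted, and its initial memory may be any function of the whole network. The power $p$ is spent. The nodes send amounts not exceeding $r$, and drop bits, according to any causal rule.
\end{Definition}

\begin{Remark}[Scope of the Model]
The QSI is determined by past arrivals and decisions, so a controller with finite word length can keep it in memory. Backpressure uses one auction per frame. A controller that stores polynomially many parameters, such as per-node tables or the weights of a neural network, and holds polynomially many auctions per frame has polynomial complexity. This includes acting greedily with respect to a convex approximate value function (see the Fact in Appendix F). The arbitrary initial memory represents unlimited offline training.
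\end{Remark}

\section{Problem Formulation and Main Results}

For a policy $\Pi$, let $\Qb(\Pi)$ and $\overline u(\Pi)$ be the upper limits of the time averages of $\E\|Q(t)\|_1$ and $\E u(t)$. As in \cite{WLC}, we call $\Qb(\Pi)/\lambda$ the average end-to-end delay. This agrees with Little's law when the drop rate is small.

\begin{Problem}[Delay-Optimal Control]
Given budgets $U=(P,D)$ for power and drops, minimize $\Qb(\Pi)$ over the feasible policies, that is, those with $\overline u(\Pi)\le U$. Denote the infimum by $\Qb^*$.
\end{Problem}

A network has \emph{size at most $n$}, for an integer $n\ge4$, if $N$, $L$, $J+1$, $1/\lambda$ and the entries of $U$ are at most $n$, and some policy has $\Qb\le n$ and $\overline u\le U-\mathbf 1/n$. Hence $1/n$ also bounds from below the margin left by the budgets. A controller is \emph{$\alpha$-optimal} on a network if, for some initial memory and some rule at the nodes, it gives a feasible policy with $\Qb\le\alpha\Qb^*$. Define
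\[
g(\alpha)=\ln\alpha+(\alpha-1)\ln\frac{\alpha}{\alpha-1},\qquad\text{so that}\quad\ln\alpha\le g(\alpha)\le1+\ln\alpha .
\]
A \emph{two-hop family} is a set of networks with one source, one destination and half-duplex relays that differ only in their regions.

\begin{Theorem}[Converse]\label{th:lower}
There is an absolute constant $c>0$ with the following properties, under Assumptions \ref{as:region} and \ref{as:iid}.
\begin{itemize}
\item[(a)] For all large $n$ and $1+n^{-c}\le\alpha\le n^c$, there is a two-hop family of size at most $n$ such that no controller of complexity $n^{c\ln n/g(\alpha)}$ is $\alpha$-optimal on all its members.
\item[(b)] For every $a\ge1$ and all $n$ large in terms of $a$, there is a two-hop family of size at most $n$ such that every controller of complexity $n^a$ fails on some member in the following sense. The optimal delay is at most $a/c$ frames, while the controller is infeasible or has delay at least $n^{c/a}$ frames.
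\end{itemize}
\end{Theorem}

\begin{Theorem}[Achievability]\label{th:upper}
Let $1+1/n\le\alpha\le n$. Under Assumptions \ref{as:region} and \ref{as:iid}, Algorithm \ref{alg} is $\alpha$-optimal on every network of size at most $n$. It starts from blank memory and uses the law of $H$ only through samples. Its complexity and its number of arithmetic operations per frame are $n^{O(\ln n/\ln\alpha)}$.
\end{Theorem}

\begin{Theorem}[Channels with Memory]\label{th:markov}
There is $c>0$ such that, for all large $n$, there is a two-hop family of size at most $n$ satisfying Assumption \ref{as:region} with the following properties. The process $H(t)$ is a stationary Markov chain with at most $n$ states, and $H(t+2)$ is independent of $H(0),\dots,H(t)$. No controller of complexity $2^{n^c}$ is $n^c$-optimal on all members.
\end{Theorem}

Theorems \ref{th:lower} and \ref{th:markov} are derived in Appendix D from the lemmas of Section \ref{sec:lower}. Theorem \ref{th:upper} is derived in Appendix F from the lemma of Section \ref{sec:upper}.

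\section{Two-Hop Systems That Cannot Be Learned}\label{sec:lower}

In the networks below, a packet can be delivered in $k+1$ frames. To do so, the source must load the relays in each frame with a pattern, called a key, that is determined by the channel states seen since the packet started. There are too many keys to store. A key can be recomputed by auctions, but only from the keys that could follow it.

\subsection{Topology and Rate-Power Regions}

Let $q$ be a sufficiently large prime. Let $k$ and $w$ be integers with $k_0\le k<w\le q^{1/50}$, where $k_0\ge20$ is an absolute constant fixed in Appendix B. Set
\[
\delta=1/\lceil q^{1/5}\rceil,\qquad\mu=q^{-4},\qquad\lambda=q^{-6},\qquad b_0=1-k\mu q(q+1).
\]
The CSI of frame $t$ is a uniform symbol $h_t\in\mathbb F_q$. Independently, a packet of size one arrives at the source with probability $\lambda$. There is a total power budget $P=2\lambda+\lambda^2$ and a drop budget $D=\lambda^2$.

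A \emph{register} is an array of relays with rows and columns indexed by $\mathbb F_q$. There are $k$ levels $j=0,\dots,k-1$. Each level has one \emph{label register} and $q$ \emph{key registers}, the latter indexed by $\mathbb F_q$. There is also one \emph{bulk relay}. Every relay has one link from the source and one to the destination.

An \emph{activity vector} $\zeta$ consists of time shares $\theta_0,\dots,\theta_k\ge0$ with sum at most one, and of two nonnegative $q\times q$ arrays for each register. At level $j$, the \emph{write array} $X$ has all row sums equal to $\theta_j$, and the \emph{read array} $Y$ has all row sums equal to $\theta_{j+1}$. The vector $\zeta$ defines link rates $\hat r(\zeta)$. The relays of a register receive at rates $\mu X$ and transmit at rates $\mu Y$. The bulk relay receives at rate $b_0\theta_0$ and transmits at rate $b_0\theta_k$. During time share $j$, level $j-1$ transmits and level $j$ receives, so all relays are half-duplex.

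The \emph{score} of a map $a:\mathbb F_q\to\mathbb F_q$ in an array $X$ is $\langle a,X\rangle=\frac1q\sum_iX_{i,a(i)}$. For a word $v=v_1\cdots v_j$ over $\mathbb F_q$, let $v^-$ be $v$ without its last symbol, and define the \emph{label} $\ell_v(i)=\sum_{s=1}^jv_si^s$. A \emph{key table} assigns a \emph{key} $a_v:\mathbb F_q\to\mathbb F_q$ to each word of length $1\le j\le k$. Let $W_v$ and $R_v$ be the scores of $a_v$ in the write and read arrays of key register $v_j$ at level $j-1$.

Write $X^j,Y^j$ for the arrays of the label register at level $j$. Given the CSI $h$, let $\mathcal P(h)$ be the polytope of activity vectors that satisfy the following constraints.
\begin{itemize}
\item \textbf{Label constraints.} For all $i,\sigma\in\mathbb F_q$ and $1\le j<k$,
\begin{equation}
X^0_{i,0}=\theta_0,\qquad X^j_{i,\,\sigma+hi^j}=Y^{j-1}_{i,\sigma}.\label{eq:label}
\end{equation}
\item \textbf{Key constraints.} For each word $v$ of length $1\le j\le k$,
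\begin{equation}
\Lambda_v\le\I[h=v_j]\,R_v+\delta\theta_j,\qquad
\Lambda_v=\begin{cases}\frac1q\sum_{h'}W_{vh'},&j<k,\\ \I[h=v_k]\,\langle\ell_{v^-},Y^{k-1}\rangle,&j=k.\end{cases}\label{eq:key}
\end{equation}
\end{itemize}
Finally, let
\[
\mathcal R(h)=\big\{(r,\|\hat r(\zeta)\|_1):\ \zeta\in\mathcal P(h),\ 0\le r\le\hat r(\zeta)\big\}.
\]
These regions satisfy Assumption \ref{as:region}. Ties in auctions are broken as specified in Appendix B. We call a key table \emph{good} if the keys of any two distinct words agree in at most $\delta^2q/100$ places. The good tables define our two-hop family.

\begin{Lemma}[Optimal Delay]\label{lem:yes}
At least half of all key tables are good. For a good table, the network has size at most $q^{12}$ and $\Qb^*\le(k+2)\lambda$.
\end{Lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\subsection{Delay of Controllers with Limited Complexity}

Consider a window of $w$ consecutive frames, numbered $1,\dots,w$. For a sequence $\tau=(t_1<\dots<t_j)$ of its frames, let $v(\tau)=h_{t_1}\cdots h_{t_j}$. Put $j_0=\lfloor k/2\rfloor$. The rates scheduled into a register, divided by $\mu$, form a write array with row sums at most one. We say that a \emph{breach} occurs if, for some $\tau$ of length $j_0$, the scheduled rates of some frame in the window give $W_{v(\tau)}>\delta$.

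\begin{Lemma}[The Middle Keys Cannot Be Learned]\label{lem:hide}
There is an absolute constant $c_1>0$ such that, for each controller of complexity $S\le q^{c_1k}$, some good table has the following property. For every content of the memory at the start of a window, a breach occurs with probability at most $1/q$.
\end{Lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{Lemma}[Delay Without the Middle Keys]\label{lem:no}
Suppose that $\binom wk\le q^{1/50}$. If a controller has the property in Lemma \ref{lem:hide} and gives a feasible policy, then $\Qb\ge(w-1)\lambda$.
\end{Lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{Remark}[Origin of the Exponent]
By splitting a packet and letting the pieces wait, a controller can spread it over up to $\binom wk$ labels within $w$ frames. Once each label has score below $\delta$, no key is needed. For $w\approx\alpha k$ we have $\binom wk\approx e^{kg(\alpha)}$. The construction therefore works up to a depth $k$ of order $\ln q/g(\alpha)$.
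\end{Remark}

\section{Online Algorithm Based on Sampled Value Functions}\label{sec:upper}

We now return to an arbitrary network of size at most $n$ and show that splitting and waiting always suffice. Set
\[
\beta=n^{-6},\quad\Gamma=n^{10},\quad T=n^{80},\quad b=n^2T,\quad U'=U-(\beta/n)\mathbf 1,\quad\kappa=\lceil400\ln n/\ln\alpha\rceil .
\]
We use an extended state $x=(x^Q,x^Z)\in\mathbb R^N\times\mathbb R^{J+1}$, where $x^Z$ accumulates $u(t)-U'$. Let $\mathcal G(H)$ be the convex set of transitions $(y,y')$ of the form
\begin{equation}
y=(s+d+B^-r,\ z),\qquad y'=\big(s+B^+r+A(H),\ z+(p,\|d\|_1)-U'\big),\label{eq:G}
\end{equation}
with $(r,p)\in\mathcal R(H)$, $s,d\in[0,b]^N$ and $z\in[-b,b]^{J+1}$. A linear function can be optimized over $\mathcal G(H)$ with one auction. Define the stage cost and the terminal cost by
\begin{align*}
C(x,x',H)&=\min_{(y,y')\in\mathcal G(H)}\big\{\mathbf 1\cdot y^Q+\Gamma\|x-y\|_1+\Gamma\|x'-y'\|_1\big\},\\
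V_T(x)&=\Gamma\|x^Q\|_1+\Gamma\|(x^Z)^+\|_1 .
\end{align*}
Both are nonnegative, convex, and $\Gamma$-Lipschitz in each state argument for the $\ell_1$ norm. A function has \emph{degree $\kappa$} if it is a sum of functions of at most $\kappa$ of its arguments each.

\begin{Lemma}[Low-Degree Trajectories]\label{lem:thin}
There are functions $x_t=x_t(H(0),\dots,H(t-1))$ of degree $\kappa$, with $x_0=0$, such that
\[
\E\Big[\sum_{t<T}C(x_t,x_{t+1},H(t))+V_T(x_T)\Big]\le T\big(\sqrt\alpha\,\Qb^*+4n^{-4}\big).
\]
\end{Lemma}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

Let $m$ be a sufficiently large fixed power of $n$. Take samples $\hat H_{t,i}$ for $0\le t<T$ and $1\le i\le m$, and let $i_t,\dots,i_{T-1}$ be independent uniform indices. The \emph{sampled value function} is
\begin{equation}
V_t(x)=\inf\ \E_{i_t,\dots,i_{T-1}}\Big[\sum_{l=t}^{T-1}C(x_l,x_{l+1},\hat H_{l,i_l})+V_T(x_T)\Big].\label{eq:V}
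\end{equation}
The infimum is over \emph{plans} in which $x_t=x$ and each later $x_l$ is a function of $(i_t,\dots,i_{l-1})$ of degree $\kappa$.

\begin{Algorithm}[One Episode of $T$ Frames, Repeated Forever]\label{alg}
\begin{itemize}
\item \textbf{Step 1 [Sampling]:} Draw the $\hat H_{t,i}$ independently from the law of $H$. Set $x(0)=0$. Bits left from the previous episode are dropped in the first frame.
\item \textbf{Step 2 [Auctions]:} In frame $t$, find $(y(t),y'(t))\in\mathcal G(H(t))$ that minimizes
\begin{equation}
\mathbf 1\cdot y^Q+\Gamma\|x(t)-y\|_1+V_{t+1}(y')\label{eq:greedy}
\end{equation}
up to an expected error $\beta$.
\item \textbf{Step 3 [Transmission]:} Bring the queues from $x^Q(t)$ to $y^Q(t)$ by dropping bits or adding dummy bits. Carry out the action $(r,p,d)$ of \eqref{eq:G}, and set $x(t+1)=y'(t)$.
\end{itemize}
\end{Algorithm}

\section{Discussions}

For $2\le\alpha\le n^c$, the exponents in Theorems \ref{th:lower} and \ref{th:upper} agree up to an absolute constant. For every fixed $\alpha>1$ the complexity is $n^{\Theta(\log n)}$. For $\alpha=1+\epsilon$ with $\epsilon\to0$, a factor $\log(1/\epsilon)$ remains between the two exponents.

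The converse is a worst-case statement in the auction model. Its regions are artificial, and its power budget is close to the minimum. It does not say that the Rayleigh fading system of \cite{WLC} is hard, and it does not contradict asymptotic results for a fixed network. It shows that a delay guarantee for a low complexity controller cannot follow from convexity, independent fading and access to auctions alone. Such a guarantee must use further structure of the network.

The purpose of Algorithm \ref{alg} is to show that the converse is tight. Its constants are far too large for practical use. It also relies on three features in which our model differs from that of \cite{WLC}: time sharing within a frame, bounded peak rates and powers, and unlimited buffers with a positive drop budget counted in bits.

\section{Summary}

We have characterized the tradeoff between delay and complexity for auction-based control. With i.i.d.\ fading, a delay ratio $\alpha\in[2,n^c]$ costs complexity $n^{\Theta(\log n/\log\alpha)}$, and two hops already form the worst case. No amount of training lets a controller of polynomial complexity guarantee a constant ratio. With one frame of channel memory, even a polynomial ratio can require exponential complexity.

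\section*{Appendix A: Proof of Lemma \ref{lem:yes}}

Two independent uniform keys agree in each place with probability $1/q$. By Hoeffding's inequality, they agree in more than $\delta^2q/100$ places with probability $\exp(-\Omega(q^{1/5}))$. There are at most $4q^{2k}$ pairs, and $k\le q^{1/50}$. Hence most tables are good. Also, the labels of two distinct words of the same length differ by a nonzero polynomial of degree at most $k$, so they agree in at most $k\le\delta^2q/100$ places.

Fix a good table. To \emph{write} a map $a$ into a register means to use the array $X_{i,\sigma}=\I[\sigma=a(i)]$. Serve the packets one at a time, each in $k+1$ consecutive frames, with $\theta_j=1$ in step $j=0,\dots,k$. Let $v$ be the word formed by the CSI of steps $1,\dots,j$. In step $j$, read out level $j-1$ if $j\ge1$. If $j<k$, write $\ell_v$ into the label register of level $j$, and write $a_{vh'}$ into its key register $h'$ for each $h'$.

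These choices satisfy \eqref{eq:label}. In \eqref{eq:key}, the current word has $\Lambda_v=R_v=1$, every other word of length $j$ has $\Lambda\le\delta^2/100$, and words of other lengths have $\Lambda=0$. The source sends $b_0+k\mu q(q+1)=1$ in total, and all of it is delivered.

The average power is therefore $2\lambda$, and nothing is dropped. Both budgets hold with margin $\lambda^2=q^{-12}$. The packets form a queue with Bernoulli arrivals and service time $k+1$, whose mean waiting time is $O(\lambda k^2)\le1$. Thus $\Qb\le(k+2)\lambda$. Since $N,L\le q^4$, the size is at most $q^{12}$.

\section*{Appendix B: Proof of Lemma \ref{lem:hide}}

\emph{Step 1: From auctions to separation queries.}
An auction amounts to maximizing $(\omega^+-\gamma\mathbf 1)\cdot\hat r(\zeta)$ over $\mathcal P(h)$ and then switching off the links with negative price. A \emph{separation query} presents $(h,\zeta)$ and receives the first violated constraint of $\mathcal P(h)$, if there is one. The order is fixed, and the key constraints come last.

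By \cite[Theorem 6.4.9]{GLS}, a linear function can be maximized exactly over a rational polytope by a deterministic procedure that uses separation queries. Their number is polynomial in the dimension and in the encoding lengths of the objective and of a single constraint. We let this procedure break the ties. A window then involves at most $N_s=(qS)^{c_0}$ separation queries, for an absolute integer $c_0$.

The memory has at most $2^{qS}$ possible contents. Put $K=q^4N_s+1$. We choose $c_1$ small and $k_0$ large so that
\begin{equation}
(qS+1)K\le q^{k/10}.\label{eq:small}
\end{equation}

\emph{Step 2: Fixing what was learned.}
Suppose that the lemma fails. Then one memory content has breach probability above $1/q$ on a set $\mathcal K$ of good tables whose uniform measure is at least $2^{-qS-1}$. Choose a maximal set of words $\mathcal F$ for which some assignment $z$ of their keys satisfies
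\[
\Pr[a_{\mathcal F}=z\mid\mathcal K]\ge2^{|\mathcal F|/K}\Pr[a_{\mathcal F}=z].
\]
The empty set qualifies, so $\mathcal F$ exists. The left side is at most $2^{qS+1}\Pr[a_{\mathcal F}=z]$. Hence $|\mathcal F|\le q^{k/10}$ by \eqref{eq:small}.

Let $\nu$ be the uniform law on $\mathcal K\cap\{a_{\mathcal F}=z\}$. By maximality, every assignment of at most $K$ further keys has $\nu$-probability at most twice its uniform probability. Summing over the leaves of a decision tree gives the following.

\smallskip
$(*)$ If an event is decided by adaptively reading at most $K$ keys outside $\mathcal F$, its $\nu$-probability is at most twice its probability when those keys are independent and uniform.
\smallskip

We will show that, for a table drawn from $\nu$, a breach has probability at most $2q^{-2}$. This contradicts the choice of $\mathcal K$.

\emph{Step 3: A simulator.}
We answer the queries by a simulator that initially knows only the keys in $\mathcal F$. To \emph{open} a word $v$ means to read all keys that occur in its constraint \eqref{eq:key}, namely $a_v$ and the keys of its children $vh'$.

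If a query violates a constraint other than \eqref{eq:key}, the simulator answers directly. Otherwise, it evaluates each $\Lambda_v$ with the scores of unknown keys replaced by zero. As long as this value exceeds $\delta\theta_{|v|}/2$ for some unopened $v$, it opens $v$. It then reports the first violated constraint of an open word, if there is one. The simulated run is cut off after $N_s$ queries.

Few words are opened. Consider an array with row sums $\theta$, and $s=4/\delta$ maps that pairwise agree in at most $\delta^2q/100$ places. In each row, the number of maps that share one column is at most one plus the number of pairs agreeing in that row. Their scores therefore sum to at most $\theta\big(1+\binom s2\delta^2/100\big)\le2\theta$, so they cannot all exceed $\delta\theta/2$. Opening $v$ requires such a large score from the key of a child of $v$ or, if $|v|=k$, from $\ell_{v^-}$. For a good table, each query thus opens at most $4(kq+1)/\delta\le q^2$ words and reads at most $q^4$ keys. In total, fewer than $K$ keys are read.

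\emph{Step 4: The simulator rarely errs.}
Say that a \emph{guess} occurs in either of two cases.
\begin{itemize}
\item A query satisfies all constraints other than \eqref{eq:key}, and when it is answered some unknown key has $W_v>\delta\theta_{|v|-1}/2$.
\item A scheduled write array, with row sums at most one, gives some unknown key $W_v>\delta/2$.
\end{itemize}
If there is no guess, then every unopened word has $\Lambda_v\le\delta\theta_{|v|}$ at each such query. Its constraint holds, so the simulated run coincides with the true run.

Fix the CSI, the arrivals and the coins of the controller. Fix also one query or frame, and one word $v$. Whether $a_v$ is guessed at that point is decided by running the simulator, stopping if it needs a $K$-th key, and then reading $a_v$. Under $\nu$ this stop never happens. For independent uniform keys, an unread key is independent of the array. By Hoeffding's inequality, the guess then has probability at most $\exp(-2q(\delta/2-1/q)^2)\le e^{-\sqrt q}$. By $(*)$ and a union bound,
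\[
\Pr\nolimits_\nu[\text{guess}]\le4q^k(N_s+w)e^{-\sqrt q}\le q^{-2}.
\]

\emph{Step 5: The middle keys stay unknown.}
At most $|\mathcal F|$ words of length $j_0-1$ have a descendant in $\mathcal F$. Each word $v(\tau)$ of that length is uniform. The probability that one of them has a descendant in $\mathcal F$ is therefore at most
\[
|\mathcal F|\,(w/q)^{j_0-1}\le q^{k/10-0.98(j_0-1)}\le q^{-2}.
\]

Let $u$ be a word of length $j_0-1$ with no descendant in $\mathcal F$. Let $v$ be $u$ or one of its descendants, with $|v|<k$. Before $v$ is opened, the key $a_{vh'}$ is known only if $vh'$ is open. Each score $W_{vh'}$ is at most $\theta_{|v|}$. So $v$ can be opened only after more than $\delta q/2\ge q^{1/2}$ of its children are open.

By induction, opening $u$ or a child of $u$ requires at least $q^{(k-j_0)/2}\ge q^{k/4}$ open words of length $k$. But at most $q^2N_s\le q^{k/10}$ words are ever opened. Hence the keys of the children of $u$ are never known, and a breach on one of them is a guess. Together with Step 4, this bounds the probability of a breach by $2q^{-2}$.

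\section*{Appendix C: Proof of Lemma \ref{lem:no}}

For each frame, choose an activity vector $\zeta(t)$ that represents the scheduled pair, as a function of that pair and of the CSI. The scores below refer to $\zeta(t)$. The \emph{padding} on a link is the amount by which $\hat r(\zeta(t))$ exceeds the bits actually sent.

In Steps 1 and 2 we fix a window and condition on everything before it. Define
\[
e=\frac{1}{q\mu}\big(\text{bits in the relays at the start of the window}+\text{total padding in the window}\big).
\]

\emph{Step 1: Key scores stay small.}
A relay cannot send more than it held initially plus what it received in earlier frames. Hence
\begin{equation}
R_v(t)\le\sum_{1\le s<t}\widetilde W_v(s)+e,\label{eq:cons}
\end{equation}
where $\widetilde W_v(s)$ is the score of the bits actually written. It is at most $W_v(s)$, and also at most the score of the scheduled rates.

For $\tau=(t_1,\dots,t_j)$, put $\psi(\tau)=\E R_{v(\tau)}(t_j)$. All scores are at most one. For $j=j_0$, inequality \eqref{eq:cons} and the bound on breaches give
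\[
\psi(\tau)\le w\delta+1/q+\E e\le2w\delta+\E e .
\]

Now let $j>j_0$, $\tau^-=(t_1,\dots,t_{j-1})$ and $u=v(\tau^-)$. For $s<t_j$, the symbol $h_{t_j}$ is uniform and independent of $(u,\zeta(s))$. Using \eqref{eq:key},
\[
\E W_{v(\tau)}(s)=\E\Lambda_u(s)\le\E\big[\I[h_s=h_{t_{j-1}}]\,R_u(s)\big]+\delta .
\]
The last expectation equals $\psi(\tau^-)$ if $s=t_{j-1}$, and is at most $1/q\le\delta$ otherwise. By \eqref{eq:cons}, $\psi(\tau)\le\psi(\tau^-)+2w\delta+\E e$. Therefore
\begin{equation}
\psi(\tau)\le k(2w\delta+\E e)\qquad\text{for all $\tau$ of length $k$}.\label{eq:psi}
\end{equation}

\emph{Step 2: Few labels can be formed.}
Call relay $(i,\sigma)$ of the label register at level $j$ \emph{reachable after frame $t$} if $\sigma=\ell_{v(\tau)}(i)$ for some $\tau\subset\{1,\dots,t\}$ of length $j$. A read in frame $t$ is \emph{stray} if its relay is not reachable after frame $t-1$. A write in frame $t$ is \emph{stray} if its relay is not reachable after frame $t$.

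Every write that precedes a stray read from the same relay is stray. So the stray reads from a relay total at most its stray writes, its initial content and the padding on its outgoing link. By \eqref{eq:label}, level $0$ has no stray writes, and each stray write at level $j$ equals a stray read at level $j-1$. Summing over the levels, the stray entries of $Y^{k-1}(1),\dots,Y^{k-1}(w)$ total at most $qe$.

The entries of $Y^{k-1}(t)$ sum to $q\theta_k(t)$. By \eqref{eq:key} we get
\begin{equation}
\sum_{t=1}^w\theta_k(t)\le e+\sum_{|\tau|=k}\langle\ell_{v(\tau^-)},Y^{k-1}(t_k)\rangle\le e+\sum_{|\tau|=k}\big(R_{v(\tau)}(t_k)+\delta\big).\label{eq:exit}
\end{equation}
The sum has at most $q^{1/50}$ terms, and $k,w\le q^{1/50}$. Hence \eqref{eq:psi} yields
\begin{equation}
\E\sum_{t=1}^w\theta_k(t)\le q^{-1/10}+q\,\E e.\label{eq:stuck}
\end{equation}

\emph{Step 3: Time averages.}
We may assume $\Qb\le w\lambda$. Then $\E\|Q(T')\|_1\le1$ for infinitely many $T'$, and we take upper limits of time averages along these horizons. Every delivered bit crosses two links. So the average padding per frame is at most $P-2(\lambda-D)=3\lambda^2$.

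Let $\mathcal E_t$ be the event that a packet arrives in frame $t$ and none arrives in the preceding $w$ frames. Then $\lambda(1-w\lambda)\le\Pr[\mathcal E_t]\le\lambda$. The windows $\{t+1,\dots,t+w\}$ for which $\mathcal E_t$ occurs are disjoint.

At the start of such a window the relays hold at most $\|Q(t)\|_1$ bits, and $Q(t)$ is independent of the arrival in frame $t$. If $e_t$ denotes $e$ for this window, the time average of $\E[\I[\mathcal E_t]e_t]$ is therefore at most $q^3(w+3)\lambda^2$.

The registers deliver at most $\mu q(q+1)\le2/q^2$ bits per frame. On $\mathcal E_t$, the backlog in each frame of the window is thus at least
\[
1-\sum_{s=t+1}^{t+w}\theta_k(s)-\frac{2w}{q^2}-(\text{drops in the window}).
\]
Averaging over $t$ and using \eqref{eq:stuck},
\[
\Qb\ge w\lambda\Big(1-w\lambda-q^{-1/10}-\frac{3w+3}{q^2}-\lambda\Big)\ge(w-1)\lambda .
\]

\section*{Appendix D: Proof of Theorems \ref{th:lower} and \ref{th:markov}}

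Choose a prime $q$ with $n^{1/12}/2\le q\le n^{1/12}$. Suppose that $k_0\le k<w\le q^{1/50}$ and $\binom wk\le q^{1/50}$. By Lemmas \ref{lem:yes}--\ref{lem:no}, every controller of complexity $q^{c_1k}$ is infeasible or has delay at least $w-1$ on some network whose optimal delay is at most $k+2$. It remains to choose $k$ and $w$.

\emph{Theorem \ref{th:lower}(a).}
Take $k=\lfloor\ln q/(100g(\alpha))\rfloor$ and $w=\lfloor\alpha(k+2)\rfloor+2$, so that $w-1>\alpha(k+2)$. For small $c$ and large $n$, the range of $\alpha$ gives $k\ge k_0$ and $w\le q^{1/50}$. We have $\binom wk\alpha^{-k}(1-1/\alpha)^{w-k}\le1$ and $w-k\le(\alpha-1)k+2\alpha+2$. Hence
\[
\ln\binom wk\le kg(\alpha)+(2\alpha+2)\ln\frac\alpha{\alpha-1}\le\frac{\ln q}{100}+6+6c\ln n\le\frac{\ln q}{50}.
\]
Finally, $q^{c_1k}\ge n^{c\ln n/g(\alpha)}$ for small $c$.

\emph{Theorem \ref{th:lower}(b).}
Take $k=\max\{k_0,\lceil13a/c_1\rceil\}$ and $w=\lfloor q^{1/(50k)}\rfloor$. Then $q^{c_1k}\ge n^a$ and $\binom wk\le w^k\le q^{1/50}$. For small $c$ and large $n$, we have $k+2\le a/c$ and $w-1\ge n^{c/a}$.

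\emph{Theorem \ref{th:markov}.}
Let the CSI of frame $t$ be $(h_{t-1},h_t)$. Replace each label register by $q$ copies indexed by $\mathbb F_q$. In frame $t$, its read array acts on copy $h_{t-1}$ and its write array acts on copy $h_t$.

Lemma \ref{lem:yes} is unchanged, because its policy reads each register one frame after writing it. Lemma \ref{lem:hide} is unchanged if we count the symbol $h_0$ preceding the window as part of the memory. Steps 1 and 3 of Appendix C are also unchanged.

In Step 2, call a relay of level $0$ reachable if $\sigma=0$. For $j\ge1$, call relay $(i,\sigma)$ of copy $h$ at level $j$ reachable after frame $t$ if, for some $j\le t'\le t$,
\[
h_{t'}=h\qquad\text{and}\qquad\sigma=\ell_{h_{t'-j+1}\cdots h_{t'}}(i).
\]
Suppose that $h_0,\dots,h_w$ are distinct. A read in frame $t$ at a level $j\ge1$ that is not stray then has $t'=t-1$. So, as before, reads that are not stray produce writes that are not stray. Thus \eqref{eq:exit} holds with the sum restricted to the at most $w$ sequences of consecutive frames.

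The symbols fail to be distinct with probability at most $w^2/q$, which adds at most $w^3/q$ to the expectation. Hence \eqref{eq:stuck} and Lemma \ref{lem:no} hold with no condition on $\binom wk$. Take $w=\lfloor q^{1/50}\rfloor$ and $k=\lfloor q^{1/100}\rfloor$. For small $c$, we get $(w-1)/(k+2)>n^c$ and $q^{c_1k}\ge2^{n^c}$.

\section*{Appendix E: Proof of Lemma \ref{lem:thin}}

We first note that dummy bits are harmless. Suppose that the queues contain dummy bits, and let every transmission and every drop take real and dummy bits in proportion. By Assumption \ref{as:region}, the real bits then follow a valid policy with the same power and with no larger backlog or drops.

\emph{Step 1: A reference policy.}
Let $Z(t)=\sum_{s<t}(u(s)-U')$. We claim that some policy satisfies, for all $t\le T$,
\begin{equation}
\E\|Q(t)\|_1\le\Qb^*+3n\beta,\qquad\E\|Z(t)^+\|_1\le5n^2T^{3/4}.\label{eq:ref}
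\end{equation}
Average the actions of a feasible policy within $\beta$ of the optimum, with weight $1-\beta$, and those of the policy in the definition of size, with weight $\beta$. The result has $\Qb\le\Qb^*+2n\beta$ and $\overline u\le U'$.

Let $T_0=\sqrt T$. Simulate this policy for a uniformly random number of frames from a very long range, treat its backlog as dummy bits, and continue it on $T_0$ real frames. Throughout this block, including its end, the expected backlog is at most $\Qb^*+3n\beta\le2n$. In each frame, $\E u\le U'+\mathbf 1/T_0$.

Run independent blocks in succession, and drop the leftover bits of each block in the first frame of the next. Charge this drop to the block that left the bits. The contributions of the blocks to a coordinate of $Z$ are then i.i.d., have mean at most $3n$, and have absolute value at most $nT_0$. There are at most $T_0$ complete blocks, and an incomplete block adds at most $nT_0$. So the expected positive part of each coordinate is at most $3nT_0+nT_0^{3/2}+nT_0\le5nT^{3/4}$. This proves \eqref{eq:ref}.

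\emph{Step 2: Random thinning.}
Let $\rho=\alpha^{-1/2}$, so that $1/\rho\le n$. Keep each frame independently with probability $\rho$, and let $\mathcal S_t$ be the set of kept frames before $t$. Let $f(H_{\mathcal S_t})$ be the state $(Q,Z)$ of the reference policy after it is fed only those frames. Each coordinate of $f$ is at most $nT$ in absolute value. Define
\[
\tilde x_t=\rho^{-1}\,\E'f(H_{\mathcal S_t}),
\]
where $\E'$ averages over the thinning and over the coins of the policy.

Frame $t$ is kept with probability $\rho$, so
\[
\tilde x_{t+1}-\tilde x_t=\E'\big[f(H_{\mathcal S_t},H(t))-f(H_{\mathcal S_t})\big].
\]
This is an average of increments that are allowed in state $H(t)$. The averaged action satisfies $(r,p)\in\mathcal R(H(t))$ and $B^-r+d\le\rho\tilde x^Q_t\le\tilde x^Q_t$. All coordinates of $\tilde x_t$ are at most $b$ in absolute value. Hence $(\tilde x_t,\tilde x_{t+1})\in\mathcal G(H(t))$.

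The kept frames are again i.i.d. By \eqref{eq:ref} and Jensen's inequality, the expected total cost of $\tilde x$ is at most
\[
\rho^{-1}\big[T(\Qb^*+3n\beta)+\Gamma(2n+5n^2T^{3/4})\big]\le T\big(\sqrt\alpha\,\Qb^*+3n^{-4}+6n^{-7}\big).
\]

\emph{Step 3: Truncation.}
A square integrable function $F$ of independent variables has an orthogonal decomposition $F=\sum_{\mathcal A}F^{\mathcal A}$, linear in $F$, in which $F^{\mathcal A}$ depends only on the variables in $\mathcal A$. Moreover, $F^{\mathcal A}=0$ if $F$ does not depend on some variable in $\mathcal A$ \cite[Ch.~8]{OD14}. For one coordinate of $\tilde x_t$, the Cauchy--Schwarz inequality gives
\[
\|\rho\tilde x_t^{\mathcal A}\|_2^2=\big\|\E'\big[\I[\mathcal A\subset\mathcal S_t]\,f(H_{\mathcal S_t})^{\mathcal A}\big]\big\|_2^2\le\rho^{|\mathcal A|}\,\E'\|f(H_{\mathcal S_t})^{\mathcal A}\|_2^2 .
\]
Let $x_t=\sum_{|\mathcal A|\le\kappa}\tilde x_t^{\mathcal A}$. Summing over $|\mathcal A|>\kappa$, each coordinate of $\tilde x_t-x_t$ has $L^2$ norm at most $b\rho^{\kappa/2}\le bn^{-100}$. A state has at most $2n$ coordinates and enters at most two terms of the cost. So the expected cost rises by at most $4n\Gamma Tbn^{-100}=4n^{-7}T$. Since $10n^{-7}\le n^{-4}$, the lemma follows.

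\section*{Appendix F: Proof of Theorem \ref{th:upper}}

\emph{Step 1: A Bellman inequality.}
All states in \eqref{eq:G} lie in the box $\mathcal B=\{\|x\|_\infty\le3nb\}$. Each $V_t$ is nonnegative, convex and $\Gamma$-Lipschitz. Taking the zero plan shows that $V_t\le n^{O(1)}$ near $\mathcal B$.

Let $\phi_t(x,H)$ be the minimum of \eqref{eq:greedy} over $\mathcal G(H)$ when $x(t)=x$. Fixing $i_t$ in a plan leaves a plan of degree $\kappa$ for the remaining frames. Since $V_{t+1}(y')\le V_{t+1}(x')+\Gamma\|x'-y'\|_1$, it follows that
\[
V_t(x)\ge\frac1m\sum_{i=1}^m\phi_t(x,\hat H_{t,i}).
\]

The function $\phi_t$ depends only on the samples of later stages. It is $\Gamma$-Lipschitz in $x$ and bounded by $n^{O(1)}$ on $\mathcal B$, with a bound that does not involve $m$. Apply Hoeffding's inequality on a net of $\mathcal B$ with $\exp(O(n\log n))$ points. If $m$ is a large enough power of $n$, this gives
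\[
\E\sup_{x\in\mathcal B}\big(\E_H\phi_t(x,H)-V_t(x)\big)\le\beta .
\]
The state $H(t)$ is independent of $x(t)$ and of the samples. Step 2 of the algorithm therefore ensures
\begin{equation}
\E\big[\mathbf 1\cdot y^Q(t)+\Gamma\|x(t)-y(t)\|_1+V_{t+1}(x(t+1))\big]\le\E V_t(x(t))+2\beta.\label{eq:step}
\end{equation}

\emph{Step 2: Delay and constraints.}
Substituting $\hat H_{l,i_l}$ for $H(l)$ in Lemma \ref{lem:thin} gives a plan of degree $\kappa$. Over the samples and the indices together, these states are i.i.d.\ with the law of $H$. So $\E V_0(0)$ obeys the bound of that lemma. Define
\[
\Delta=\sum_{t<T}\|x(t)-y(t)\|_1+\|x^Q(T)\|_1+\|x^Z(T)^+\|_1 .
\]
Summing \eqref{eq:step} over $t$ gives
\begin{equation}
\E\Big[\sum_{t<T}\mathbf 1\cdot y^Q(t)+\Gamma\Delta\Big]\le T\big(\sqrt\alpha\,\Qb^*+5n^{-4}\big)\le2n^2T.\label{eq:total}
\end{equation}

The total backlog due to an episode, including its leftover bits, is at most $\sum_{t=1}^T\|x^Q(t)\|_1\le\sum_{t<T}\mathbf 1\cdot y^Q(t)+\Delta$. Every policy has $Q(t+1)\ge A(H(t))$, so $\Qb^*\ge\lambda\ge1/n$. Also $\alpha-\sqrt\alpha\ge1/(2n)$. Hence \eqref{eq:total} gives $\Qb\le\alpha\Qb^*$.

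Let $u(t)$ denote the resources of the action $(r,p,d)$ in frame $t$. By \eqref{eq:G},
\[
\sum_{t<T}(u(t)-U')=x^Z(T)+\sum_{t<T}\big(x^Z(t)-y^Z(t)\big).
\]
The additional drops total at most $\sum_{t<T}\|x^Q(t)-y^Q(t)\|_1+\|x^Q(T)\|_1$. So an episode uses at most $TU'+\Delta\mathbf 1$. By \eqref{eq:total}, $\E\Delta\le2n^{-8}T\le\beta T/n$. The expected use per episode is thus at most $TU$, and the policy is feasible.

\emph{Step 3: Complexity.}
We use the following standard fact.

\smallskip
\emph{Fact.} Let $F$ be convex and $M$-Lipschitz on $\mathbb R^d$. Let $\mathcal X$ be a compact convex set of diameter at most $R$ over which linear functions can be optimized. Then an $\eta$-minimizer of $F$ in $\mathcal X$ can be found with probability $1-\pi$ using $\mathrm{poly}(d,MR/\eta,\log(1/\pi))$ linear optimizations and evaluations of $F$. Each evaluation needs accuracy $\eta/\mathrm{poly}(d,MR/\eta)$.
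\smallskip

Indeed, averaging $F$ over balls of radius $\sigma=\eta/(4M)$ changes it by at most $\eta/4$. The gradient of the averaged function is $(dM/\sigma)$-Lipschitz. It equals $(d/\sigma)\E[(F(x+\sigma\xi)-F(x))\xi]$ for a uniform unit vector $\xi$ \cite{FKM05}, so it can be estimated by sampling. The Frank--Wolfe method with inexact gradients \cite{Jaggi13} then applies. Its output is a convex combination of the results of the linear optimizations.

We apply the Fact three times. First, it evaluates $C$ by means of auctions.

Second, it evaluates $V_t$. Expand a plan in a product orthonormal basis for the indices. There are at most $2nT(mT)^\kappa$ coefficients, and each basis function is bounded by $m^{\kappa/2}$. We have $C(x,x',H)\ge\|x'\|_\infty-3nb$. So a plan that is no worse than the zero plan has $\E\|x_l\|_\infty\le n^{O(1)}$, and its coefficients lie in a cube of side $n^{O(\kappa)}$. The objective in \eqref{eq:V} is convex and $n^{O(\kappa)}$-Lipschitz in the coefficients, and it can be estimated by sampling indices.

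Third, the Fact minimizes \eqref{eq:greedy} over $\mathcal G(H(t))$. The output always lies in $\mathcal G(H(t))$, where the objective is at most $n^{O(1)}$. An inverse polynomial failure probability thus suffices for an expected error $\beta$. By the Lipschitz property, it also suffices to store $x(t)$ with $O(\log n)$ bits per coordinate.

The three nested procedures use $n^{O(\kappa)}$ auctions and operations per frame, and prices can be rounded to $n^{O(\kappa)}$ bits. The memory holds the $mT$ samples, the frame index and the rounded state. Since $\kappa=O(\ln n/\ln\alpha)$, the theorem follows.

\begin{thebibliography}{99}

\bibitem{TE92} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automat. Control}, vol.~37, no.~12, 1992.

\bibitem{Neely06} M.~J. Neely, ``Energy optimal control for time-varying wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~7, 2006.

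\bibitem{WLC} R.~Wang, V.~K.~N. Lau, and Y.~Cui, ``Queue-aware distributive resource control for delay-sensitive two-hop MIMO cooperative systems,'' arXiv:1010.0287, 2010.

\bibitem{Survey} Y.~Cui, V.~K.~N. Lau, R.~Wang, H.~Huang, and S.~Zhang, ``A survey on delay-aware resource control for wireless systems: Large deviation theory, stochastic Lyapunov drift, and distributed stochastic learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

\bibitem{BG02} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

\bibitem{Neely07} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.

\bibitem{LS23} G.~Lan and A.~Shapiro, ``Numerical methods for convex multistage stochastic optimization,'' arXiv:2303.15672, 2023.

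\bibitem{ZJ25} J.~Zhang and P.~Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.

\bibitem{CCG25} S.~Cetin, Y.~Chen, and D.~A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.

\bibitem{PT99} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of optimal queuing network control,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.

\bibitem{YV26} C.~Yan and S.~M. Varma, ``Impatience makes matching NP-hard,'' arXiv:2611.20234, 2026.

\bibitem{STT11} D.~Shah, D.~N.~C. Tse, and J.~N. Tsitsiklis, ``Hardness of low delay network scheduling,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~12, 2011.

\bibitem{Nem94} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, vol.~10, no.~4, 1994.

\bibitem{Unruh07} D.~Unruh, ``Random oracles and auxiliary input,'' in \emph{Proc. CRYPTO}, 2007.

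\bibitem{GLMWZ16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, 2016.

\bibitem{CDGS18} S.~Coretti, Y.~Dodis, S.~Guo, and J.~Steinberger, ``Random oracles and non-uniformity,'' in \emph{Proc. EUROCRYPT}, 2018.

\bibitem{OD14} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{BK11} D.~Bampou and D.~Kuhn, ``Scenario-free stochastic programming with polynomial decision rules,'' in \emph{Proc. IEEE CDC-ECC}, 2011.

\bibitem{GJN20} V.~Guigues, A.~Juditsky, and A.~Nemirovski, ``Constant depth decision rules for multistage optimization under uncertainty,'' arXiv:2005.13387, 2020.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{FKM05} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.

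\bibitem{Jaggi13} M.~Jaggi, ``Revisiting Frank--Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. ICML}, 2013.

\end{thebibliography}

\end{document}
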